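# A sharp integrability threshold for second-order sufficiency in the sparse optimal control of logarithmic Allen–Cahn systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sprekels and Tröltzsch studied the sparse control of a three-dimensional singular Allen–Cahn system with a dynamic boundary condition. For controls confined between bounded thresholds, they proved that a stationary control is locally optimal if the second variation is positive on the critical cone. We determine how far the boundedness can be relaxed when the potentials are logarithmic, with entropy coefficient $c_1$ in the bulk, and the thresholds enclose zero. The theorem remains true if the bulk thresholds $\rho$ satisfy $\exp(|\rho|/c_1)\in L^{5/2}$. It also remains true if the bulk target lies in $L^{5/2}$ and the terminal target is bounded. Our main result is an example showing that neither exponent can be lowered. In it, $\exp(|\rho|/c_1)$ and the bulk target lie in $L^q$ for every $q<5/2$, and the second variation at a stationary control is bounded and coercive on all of $L^2$. Yet this control is not locally optimal, not even in the sense of $L^\infty$.

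**Key words:** Allen–Cahn equation, logarithmic potential, dynamic boundary condition, sparse optimal control, second-order conditions, counterexample.

**AMS (MOS) Subject Classification:** 35K55, 49J52, 49K20.

## 1. Introduction

Fix $T>0$ and a bounded domain $\Omega\subset\mathbb R^3$ with smooth boundary $\Gamma$, and put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. Bold letters stand for pairs $\mathbf v=(v,v_\Gamma)$ of a bulk and a surface function. With
$$Lv=\partial_tv-\Delta v,\qquad L_\Gamma\mathbf v=\partial_tv_\Gamma-\Delta_\Gamma v_\Gamma+\partial_{\mathbf n}v,$$
the state system is
$$Ly+f'(y)=u\ \text{ in }Q,\qquad L_\Gamma\mathbf y+f_\Gamma'(y_\Gamma)=u_\Gamma,\quad y_\Gamma=y_{|\Gamma}\ \text{ on }\Sigma,\qquad \mathbf y(0)=\mathbf y_0.\tag{1.1}$$
Both potentials are of the logarithmic type
$$f(r)=c_1\big((1+r)\ln(1+r)+(1-r)\ln(1-r)\big)-c_2r^2.\tag{1.2}$$
The cost functional is $\mathcal J=J+j$, where
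$$\begin{aligned}J(\mathbf y,\mathbf u)={}&\frac{\beta_1}2\iint_Q|y-y_Q|^2+\frac{\beta_2}2\iint_\Sigma|y_\Gamma-y_\Sigma|^2+\frac{\beta_3}2\|\mathbf y(T)-\mathbf y_T\|^2_{L^2(\Omega)\times L^2(\Gamma)}\\&+\frac\nu2\iint_Qu^2+\frac{\nu_\Gamma}2\iint_\Sigma u_\Gamma^2,\\ j(\mathbf u)={}&\alpha\iint_Q|u|+\alpha_\Gamma\iint_\Sigma|u_\Gamma|.\end{aligned}$$
For measurable thresholds, which may be infinite, let
$$\mathcal U_{\rm ad}=\{\mathbf u\in L^2(Q)\times L^2(\Sigma):\ \rho_{\min}\le u\le\rho_{\max},\ \ \rho_{\Gamma,\min}\le u_\Gamma\le\rho_{\Gamma,\max}\ \text{ a.e.}\}.$$
We consider the following problem.

**(CP)** Minimize $\mathcal J(\mathbf y,\mathbf u)$ over all $\mathbf u\in\mathcal U_{\rm ad}$, where $\mathbf y$ solves (1.1).

The system (1.1) was analyzed in [2, 8]. Second-order sufficient conditions were obtained by Colli and Sprekels [8] without the term $j$. Sprekels and Tröltzsch [14, Sect. 4.3] included $j$ and used a smaller critical cone, building on [3, 4]. Their thresholds are constants, and they observe that bounded functions could be admitted [14, Rem. 1.1]. Boundedness keeps every admissible state away from the pure phases $\pm1$. The second-order results for Cahn–Hilliard systems in [7, 9] also rely on bounded controls and strict separation. For nonsingular nonlinearities, problems without control bounds are treated in [5] by showing that sufficiently integrable targets have bounded optimal controls.

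We ask which unbounded thresholds the sufficiency theorem of [14] tolerates. Assuming, as in [14], that the thresholds enclose zero, we prove the following.

* The theorem holds if $\exp(|\rho|/c_1)\in L^{5/2}(Q)$ for both bulk thresholds $\rho$. It also holds if $y_Q\in L^{5/2}(Q)$ and $\mathbf y_T$ is bounded. The surface thresholds need no integrability (Theorem 4.2).
* The theorem becomes false if these two integrability conditions hold merely for all exponents below $5/2$. A stationary control with a bounded, coercive second variation can then fail to be locally optimal in $L^\infty$. The same example applies to the one-sided bulk constraint $u\ge-1$ (Theorem 4.3).
* For an upper threshold with a logarithmic pole, a variant of the example locates the failure of local optimality in $L^2$ up to an additive constant in the threshold. In this variant the second variation is coercive on bounded directions, but we do not claim that it is bounded on $L^2$ (Remark 4.4).

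The example differs from the classical ones. In the usual examples of the two-norm discrepancy [15, Sect. 4.10], the control is still optimal in an $L^\infty$-neighborhood. In Dunn's example [10], the second variation is not coercive on the whole space. The closest earlier work that we know concerns the obstacle problem, where sufficient conditions restrict the sign of the adjoint state near the contact set [13]; counterexamples are given in [6]. Our nonlinearity is analytic on $(-1,1)$, and our state reaches a pure phase at just one point of space-time.

The mechanism is the following. Near this point the logarithm acts like an obstacle: increasing the control by $\eta$ produces a Taylor remainder of order $\eta$ rather than $\eta^2$. This lowers the cost if the adjoint state is positive there. However, a large positive control is needed to hold the state near $1$, and stationarity then forces the adjoint state to be negative. We resolve the conflict with many thin time slabs on which the lower threshold is active and the adjoint state has tall positive spikes. The slabs hardly change the state, but they reverse the sign of the local mean of the adjoint state.

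Section 2 treats the state system and its separation property. Section 3 expands the reduced cost functional. Section 4 contains the sufficiency theorem and the counterexample. Two auxiliary inequalities are proved in the appendix.

We use the spaces
$$\begin{gathered}\mathcal H=L^2(\Omega)\times L^2(\Gamma),\qquad\mathcal V=\{\mathbf v\in H^1(\Omega)\times H^1(\Gamma):v_\Gamma=v_{|\Gamma}\},\\ \mathcal X=L^2(Q)\times L^2(\Sigma),\qquad\mathcal U=L^\infty(Q)\times L^\infty(\Sigma),\qquad\mathcal E=C^0([0,T];\mathcal H)\cap L^2(0,T;\mathcal V),\\ \mathcal Y=H^1(0,T;\mathcal H)\cap L^\infty(0,T;\mathcal V)\cap L^2(0,T;H^2(\Omega)\times H^2(\Gamma)).\end{gathered}$$
A norm without subscript is that of $\mathcal X$. The embedding $\mathcal Y\subset\mathcal E$ is compact, and the embeddings
$$\mathcal Y\subset C^0([0,T];\mathcal V)\subset L^6(Q)\times L^6(\Sigma),\qquad\mathcal E\subset L^{10/3}(Q)\times L^4(\Sigma)\tag{1.3}$$
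are continuous. The letter $C$ denotes positive constants whose values may vary.

## 2. Standing assumptions and the state system

We assume throughout:

**(A1)** $f$ is given by (1.2) with $c_1>0$ and $c_2\ge0$. The potential $f_\Gamma$ has the same form, possibly with other coefficients.

**(A2)** $\mathbf y_0\in\mathcal V$ and $\|y_0\|_{L^\infty(\Omega)}<1$.

Fix $\vartheta\ge0$ with $f'',f_\Gamma''\ge-\vartheta$. For $0\le r<1$,
$$f'''(r)\ge0,\qquad|f'(r)+c_1\ln(1-r)|\le C,\qquad|f^{(i)}(r)|\le C(1-r)^{1-i}\quad(i=2,3,4).\tag{2.1}$$

We quote two results from [8, Thms. 2.1 and 2.2]; see also [14, Thm. 2.2 and Rem. 3.1]. First, for every $\mathbf u\in\mathcal X$ there is a unique $\mathbf y=\mathcal S(\mathbf u)\in\mathcal Y$ that takes values in $(-1,1)$ and satisfies (1.1) almost everywhere. Second, for $\mathbf b\in\mathcal U$ and $\mathbf h\in\mathcal X$, the system
$$Lv+bv=h,\qquad L_\Gamma\mathbf v+b_\Gamma v_\Gamma=h_\Gamma,\qquad\mathbf v(0)=\mathbf 0\tag{2.2}$$
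has a unique solution in $\mathcal Y$, and $\|\mathbf v\|_{\mathcal Y}\le C\|\mathbf h\|$ with $C$ depending on $\|\mathbf b\|_{\mathcal U}$.

**Lemma 2.1.** *Let $\mathbf u,\mathbf h\in\mathcal X$, $\mathbf y=\mathcal S(\mathbf u)$ and $\mathbf w=\mathcal S(\mathbf u+\mathbf h)-\mathbf y$.*

(a) *If $\mathbf h\ge0$, then $\mathbf w\ge0$. If $m\in(-1,1)$, $y(t_1)\le m$, and $u\le f'(m)$, $u_\Gamma\le f_\Gamma'(m)$ for $t>t_1$, then $y\le m$ for $t>t_1$.*

(b) *There is $\boldsymbol\Xi\in\mathcal Y$ such that $|w|\le\Xi$, and $|v|\le\Xi$ for every solution of (2.2) with $b,b_\Gamma\ge-\vartheta$. It satisfies*
$$\|\boldsymbol\Xi\|_{\mathcal Y}\le C\|\mathbf h\|,\qquad\|\boldsymbol\Xi(t)\|_q\le C\int_0^t\|\mathbf h(s)\|_q\,ds\quad(q=2,\infty).$$
*Here $\|\cdot\|_q$ is the norm of $L^q(\Omega)\times L^q(\Gamma)$, the integrand is assumed to lie in $L^2(0,T)$, and $C$ depends only on $\Omega,T,\vartheta$.*

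(c) *For $2\le q<\infty$, the map $\mathbf u\mapsto(f'(y),f_\Gamma'(y_\Gamma))$ takes bounded subsets of $L^q(Q)\times L^q(\Sigma)$ to bounded subsets of that space.*

*Proof.* Let $\mathbf v\in\mathcal Y$ with $v(t_1)\le0$. Suppose that, for $t>t_1$, we have $Lv\le\vartheta v$ on $\{v>0\}$ and $L_\Gamma\mathbf v\le\vartheta v_\Gamma$ on $\{v_\Gamma>0\}$. Testing with $\mathbf v_+$ and using Gronwall's lemma gives $v\le0$ for $t>t_1$. Applied to $-\mathbf w$ and $\mathbf y-m$, this principle proves (a).

For (b), let $\boldsymbol\Xi$ solve (2.2) with $b=b_\Gamma=-\vartheta$ and right-hand side $(|h|,|h_\Gamma|)$. The principle gives first $\Xi\ge0$, and then $\pm w\le\Xi$, $\pm v\le\Xi$ and $\Xi\le\int_0^te^{\vartheta(t-s)}\|\mathbf h(s)\|_\infty ds$. The case $q=2$ follows by testing with $\boldsymbol\Xi$.

For (c), let $g_n$ be the truncation of $\ln\frac{1+r}{1-r}$ at $\pm n$, and test (1.1) with $|g_n(y)|^{q-2}g_n(y)$. The gradient terms are nonnegative, and the initial term is bounded by (A2). Young's inequality bounds $g_n(y)$ and $g_n(y_\Gamma)$ in $L^q$ uniformly in $n$. Let $n\to\infty$. ∎

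We measure the size of an unbounded function $v$ on $Q$ by
$$\Lambda(v)=\limsup_{s\to\infty}\ e^{5s/(2c_1)}\,\big|\{|v|>s\}\big|.$$
If $\exp(|v|/c_1)\in L^{5/2}(Q)$, then $\Lambda(v)=0$. The next proof uses the level set method of De Giorgi and Stampacchia; see [11] for its use in separation results for Cahn–Hilliard equations.

**Theorem 2.2 (Separation).** *There is $\kappa>0$, depending only on $\Omega,T,f$, with the following property. Let $\Lambda(u)<\kappa$, and let $\exp(\lambda|u_\Gamma|)\in L^1(\Sigma)$ for all $\lambda>0$. Then $\mathbf y=\mathcal S(\mathbf u)$ satisfies $\|y\|_{L^\infty(Q)}<1$.*

*Proof.* Choose $s_0<1$ such that $y_0\le s_0$ and $f',f_\Gamma'$ are positive and increasing on $[s_0,1)$. For $s\in[s_0,1)$, Lemma 5.1 of the appendix applies to $\mathbf y$ with $g=(u-f'(s))_+$ and $g_\Gamma=(u_\Gamma-f_\Gamma'(s))_+$. Let $\mu$ be the function defined there. For $s$ close to $1$,
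$$\iint_Qg^{5/2}=\frac52\int_0^\infty\sigma^{3/2}\,|\{u>f'(s)+\sigma\}|\,d\sigma\le C\kappa\,e^{-5f'(s)/(2c_1)}\le C\kappa(1-s)^{5/2},$$
where $C$ depends only on $f$. Similarly, $\|g_\Gamma\|_{L^2(\Sigma)}=o(1-s)$.

Put $s_n=1-2^{-n}$ for large $n$. If $\kappa$ is small, (5.1) gives
$$\mu(s_{n+1})\le\big(C\kappa^{2/5}+o(1)\big)\mu(s_n)\le\tfrac14\mu(s_n).$$
Hence $2^n\mu(s_n)\to0$.

Next, (5.2) with $g=|u|$ and $g_\Gamma=|u_\Gamma|$ gives $(s'-s)\mu(s')\le M\mu(s)^2$ for $s'>s\ge s_0$, with some $M<\infty$. By Stampacchia's lemma [12, Ch. II, Lemma B.1], this inequality implies $\mu\big(s_n+4M\mu(s_n)\big)=0$. The level $s_n+4M\mu(s_n)$ is below $1$ for large $n$. Since the potentials are even, the same argument applies to $-\mathbf y$. ∎

## 3. Expansion of the reduced cost functional

We add the assumptions of [14] on the cost.

**(A3)** $\beta_1,\beta_2,\beta_3\ge0$ and $\nu,\nu_\Gamma,\alpha,\alpha_\Gamma>0$. Moreover, $(y_Q,y_\Sigma)\in\mathcal X$ and $\mathbf y_T\in\mathcal V$.

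Write $\widehat J(\mathbf u)=J(\mathcal S(\mathbf u),\mathbf u)$ and $\widehat{\mathcal J}=\widehat J+j$. Let $J_0$ denote $J$ with all targets replaced by zero.

Fix $\mathbf u^*\in\mathcal X$ and $\mathbf y^*=\mathcal S(\mathbf u^*)$. An *adjoint state* is a pair $\mathbf p^*\in\mathcal Y$ satisfying, almost everywhere,
$$\begin{aligned}-\partial_tp^*-\Delta p^*+f''(y^*)p^*&=\beta_1(y^*-y_Q),\\-\partial_tp^*_\Gamma-\Delta_\Gamma p^*_\Gamma+\partial_{\mathbf n}p^*+f_\Gamma''(y^*_\Gamma)p^*_\Gamma&=\beta_2(y^*_\Gamma-y_\Sigma),\\\mathbf p^*(T)&=\beta_3(\mathbf y^*(T)-\mathbf y_T).\end{aligned}\tag{3.1}$$
The linearized system is
$$L\xi+f''(y^*)\xi=h,\qquad L_\Gamma\boldsymbol\xi+f_\Gamma''(y^*_\Gamma)\xi_\Gamma=h_\Gamma,\qquad\boldsymbol\xi(0)=\mathbf 0.\tag{3.2}$$
The first and second variations are given by the formulas of [14]:
$$\begin{aligned}\mathcal D(\mathbf h)&=\iint_Q(p^*+\nu u^*)h+\iint_\Sigma(p^*_\Gamma+\nu_\Gamma u^*_\Gamma)h_\Gamma,\\\mathcal B(\mathbf h)&=2J_0(\boldsymbol\xi,\mathbf h)-\iint_Qp^*f'''(y^*)\xi^2-\iint_\Sigma p^*_\Gamma f_\Gamma'''(y^*_\Gamma)\xi_\Gamma^2.\end{aligned}\tag{3.3}$$

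The following identity is of a standard type; compare [1].

**Lemma 3.1.** *Let $\mathbf p^*$ be an adjoint state. For $\mathbf h\in\mathcal X$, put $\mathbf y=\mathcal S(\mathbf u^*+\mathbf h)$, $\mathbf w=\mathbf y-\mathbf y^*$ and*
$$R=f'(y)-f'(y^*)-f''(y^*)w,$$
*and define $R_\Gamma$ analogously. Then*
$$\widehat J(\mathbf u^*+\mathbf h)-\widehat J(\mathbf u^*)=\mathcal D(\mathbf h)+J_0(\mathbf w,\mathbf h)-\iint_Qp^*R-\iint_\Sigma p^*_\Gamma R_\Gamma.\tag{3.4}$$

*Proof.* The pair $\mathbf w$ solves (3.2) with right-hand side $(h-R,h_\Gamma-R_\Gamma)$. By (3.1), the products $f''(y^*)p^*$ and $f_\Gamma''(y^*_\Gamma)p^*_\Gamma$ are square integrable. Expand the squares in $J$, insert (3.1), and integrate by parts. The terms linear in $\mathbf w$ become $\iint_Qp^*(h-R)+\iint_\Sigma p^*_\Gamma(h_\Gamma-R_\Gamma)$. ∎

In the next theorem only the reference state has to be separated from $\pm1$.

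**Theorem 3.2.** *Let $\|y^*\|_{L^\infty(Q)}<1$, and let $\mathbf p^*$ be an adjoint state. Then $\mathcal B$ is a continuous quadratic form on $\mathcal X$. It is the sum of $\nu\iint_Qh^2+\nu_\Gamma\iint_\Sigma h_\Gamma^2$ and a weakly sequentially continuous form, and*
$$\widehat J(\mathbf u^*+\mathbf h)=\widehat J(\mathbf u^*)+\mathcal D(\mathbf h)+\tfrac12\mathcal B(\mathbf h)+o(\|\mathbf h\|^2)\qquad\text{as }\|\mathbf h\|\to0.\tag{3.5}$$

*Proof.* The coefficients in (3.2) are bounded, so $\mathbf h\mapsto\boldsymbol\xi$ is compact from $\mathcal X$ to $\mathcal E$. By (1.3), the terms of $\mathcal B$ containing $\boldsymbol\xi$ define a continuous quadratic form on $\mathcal E$. This proves the assertions on $\mathcal B$.

Let $|y^*|\le1-2\delta$ and $\|\mathbf h\|\le1$, and put $E=\{|w|>\delta\}$. Lemma 2.1 gives
$$\|w\|_{L^6(Q)}\le C\|\mathbf h\|,\qquad|E|\le C\|\mathbf h\|^6,\qquad\|f'(y)\|_{L^2(Q)}\le C.$$
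Put $\widetilde R=R-\frac12f'''(y^*)w^2$. Outside $E$ we have $|R|\le Cw^2$ and $|\widetilde R|\le C|w|^3$. On $E$, both are at most $|f'(y)|+C$. Hölder's inequality yields
$$\iint_Q|p^*\widetilde R|\le C\|\mathbf h\|^3+C\|p^*\|_{L^6(E)}|E|^{1/3}=o(\|\mathbf h\|^2),$$
$$\|R\|_{L^{10/7}(Q)}\le C\|\mathbf h\|^2+C|E|^{1/5}\le C\|\mathbf h\|^{6/5}.$$
The same estimates hold on $\Sigma$.

The pair $\mathbf w-\boldsymbol\xi$ solves (3.2) with right-hand side $-(R,R_\Gamma)$. Testing with it and using (1.3) gives $\|\mathbf w-\boldsymbol\xi\|_{\mathcal E}\le C\|\mathbf h\|^{6/5}$. In (3.4) we may therefore replace the remainders by their quadratic parts, and then $\mathbf w$ by $\boldsymbol\xi$, at a total cost of $o(\|\mathbf h\|^2)$. ∎

## 4. The optimal control problem

Our last assumption is the sign condition of [14, Sect. 4.3].

**(A4)** The thresholds are measurable, with $-\infty\le\rho_{\min}<0<\rho_{\max}\le\infty$ and $-\infty\le\rho_{\Gamma,\min}<0<\rho_{\Gamma,\max}\le\infty$.

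### 4.1. Stationary controls

We call $\mathbf u^*\in\mathcal U_{\rm ad}$ *stationary* if it has an adjoint state and there is $\boldsymbol\lambda^*\in\partial j(\mathbf u^*)$ with
$$\mathcal D(\mathbf u-\mathbf u^*)+(\boldsymbol\lambda^*,\mathbf u-\mathbf u^*)_{\mathcal X}\ge0\qquad\forall\,\mathbf u\in\mathcal U_{\rm ad}.\tag{4.1}$$
These are the conditions of [14, Thm. 4.5].

Put $\Psi(\mathbf h)=\mathcal D(\mathbf h)+j'(\mathbf u^*,\mathbf h)$, where $j'$ is the directional derivative. The *critical cone* $C_{\mathbf u^*}$ consists of those $\mathbf h\in\mathcal X$ with $\Psi(\mathbf h)=0$ whose components are nonnegative where the lower threshold is active and nonpositive where the upper one is active.

**Lemma 4.1.** *Let $\mathbf u^*$ be stationary. Then $\exp(\lambda|u^*_\Gamma|)\in L^1(\Sigma)$ for all $\lambda>0$. If $y_Q\in L^{5/2}(Q)$ and $\mathbf y_T$ is bounded, then also $\Lambda(u^*)=0$.*

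*Proof.* Insert in (4.1) the controls obtained from $\mathbf u^*$ by setting it to zero on a measurable set. This gives $\nu|u^*|\le|p^*|$ and $\nu_\Gamma|u^*_\Gamma|\le|p^*_\Gamma|$. Since $\Gamma$ is two-dimensional, Trudinger's inequality [16] bounds $\int_\Gamma e^{\lambda|v|}$ on bounded subsets of $H^1(\Gamma)$. As $p^*_\Gamma\in L^\infty(0,T;H^1(\Gamma))$, the first claim follows.

For the second, apply (5.1) to $\mathbf v(t)=\pm e^{-\vartheta t}\mathbf p^*(T-t)$, whose initial value is bounded. For large $s$ we may take for $g$ and $g_\Gamma$ the time reversals of $\beta_1|y^*-y_Q|$ and $\beta_2|y^*_\Gamma-y_\Sigma|$. Their norms over the superlevel sets tend to zero. Hence $\mu(s+1)\le\varepsilon(s)\mu(s)$ with $\varepsilon(s)\to0$. The distribution function of $p^*$ therefore decays faster than every exponential, and so does that of $u^*$. ∎

### 4.2. Second-order sufficiency with unbounded thresholds

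**Theorem 4.2 (Sufficient condition).** *Assume (A1)–(A4). Let $\mathbf u^*$ be stationary, and let one of the following hold:*

(i) *$\Lambda(u^*)<\kappa$. This is the case if $\exp(|\rho_{\min}|/c_1)$ and $\exp(\rho_{\max}/c_1)$ belong to $L^{5/2}(Q)$.*

(ii) *$y_Q\in L^{5/2}(Q)$ and $\mathbf y_T$ is bounded.*

*Then $\mathcal B$ is a continuous quadratic form on $\mathcal X$. If*
$$\mathcal B(\mathbf h)>0\qquad\forall\,\mathbf h\in C_{\mathbf u^*}\setminus\{\mathbf 0\},\tag{4.2}$$
*then there are $\varepsilon,\sigma>0$ such that $\widehat{\mathcal J}(\mathbf u)\ge\widehat{\mathcal J}(\mathbf u^*)+\sigma\|\mathbf u-\mathbf u^*\|^2$ for all $\mathbf u\in\mathcal U_{\rm ad}$ with $\|\mathbf u-\mathbf u^*\|<\varepsilon$.*

*Proof.* By Lemma 4.1 and Theorem 2.2, Theorem 3.2 applies. We conclude as in [3, 14]. If the growth condition fails, there are admissible controls $\mathbf u^*+s_n\mathbf v_n$, with $s_n\searrow0$, $\|\mathbf v_n\|=1$ and $\mathbf v_n\rightharpoonup\mathbf v$, whose costs are at most $\widehat{\mathcal J}(\mathbf u^*)+o(s_n^2)$. By (3.5) and the convexity of $j$,
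$$s_n^{-1}\Psi(\mathbf v_n)+\tfrac12\mathcal B(\mathbf v_n)\le o(1).$$
The continuous convex function $\Psi$ dominates the linear functional in (4.1). That functional is nonnegative at each $\mathbf v_n$, and hence at $\mathbf v$. It follows that $\Psi(\mathbf v_n)\to0$, $\Psi(\mathbf v)=0$ and $\limsup\mathcal B(\mathbf v_n)\le0$.

The sign conditions pass to the weak limit. Thus $\mathbf v\in C_{\mathbf u^*}$ and $\mathcal B(\mathbf v)\le0$, so $\mathbf v=\mathbf 0$ by (4.2). Theorem 3.2 now gives $\liminf\mathcal B(\mathbf v_n)\ge\min\{\nu,\nu_\Gamma\}$, a contradiction. ∎

### 4.3. The counterexample

After a translation, $0\in\Omega$. We write
$$\tau=t-T/2,\qquad d=(|x|^4+\tau^2)^{1/4}.$$
Note that $d^{-s}\in L^1(Q)$ exactly when $s<5$.

**Theorem 4.3 (Failure of sufficiency).** *Let $f_\Gamma=f$ satisfy (A1), let $\nu_\Gamma=\nu>0$, $\alpha_\Gamma=\alpha>0$ and $\beta_1,\beta_2,\beta_3>0$, and let $a\in\{0,\frac12\}$. Then there exist $K>0$, a constant initial datum in $(0,1)$, targets satisfying (A3), and a control $\mathbf u^*$ with the following properties. The target $y_Q$ belongs to $L^q(Q)$ for all $q<5/2$, and the other targets are bounded. For all thresholds satisfying*
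$$\rho_{\min}=\rho_{\Gamma,\min}=-1,\qquad\rho_{\Gamma,\max}=K,\qquad2c_1|\ln d|+K(1+|\ln d|^a)\le\rho_{\max}\le\infty,\tag{4.3}$$
*we have:*

(i) *$\mathbf u^*$ is stationary, and (3.2) has a unique solution in $\mathcal Y$ for every $\mathbf h\in\mathcal X$.*

(ii) *For every $\mathbf h\in\mathcal U$, the integrals in (3.3) converge absolutely, and*
$$\mathcal B(\mathbf h)\ge\tfrac\nu2\|\mathbf h\|^2,\qquad\widehat J(\mathbf u^*+s\mathbf h)=\widehat J(\mathbf u^*)+s\mathcal D(\mathbf h)+\tfrac{s^2}2\mathcal B(\mathbf h)+o(s^2)\quad(s\to0).$$

(iii) *There are $\mathbf h_k=(h_k,0)\in C_{\mathbf u^*}$ with $0\le h_k\le1$ and $\|\mathbf h_k\|\to0$ such that $\mathbf u^*+\mathbf h_k\in\mathcal U_{\rm ad}$ and $\widehat{\mathcal J}(\mathbf u^*+\mathbf h_k)<\widehat{\mathcal J}(\mathbf u^*)$.*

(iv) *If $a=\frac12$, then $\mathcal B$ extends to a continuous coercive form on $\mathcal X$, and $\|h_k\|_{L^\infty(Q)}\to0$.*

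*Proof.* We choose first a large $A\ge1$, then a small $r_0$, and then a small $r_1$. In Steps 1–5, constants $C$ are independent of $A,r_0,r_1,k$. Constants $C'$ may depend on $A$ and $r_0$, but not on $r_1$ or $k$.

Put $\omega(s)=A|\ln s|^a$ and, for $k\ge1$,
$$r_{k+1}=r_k^2,\qquad\ell_k=|\ln r_k|,\qquad\omega_k=\omega(r_k),\qquad N_k=\exp(\ell_k^{3/4}).$$
We take $r_1$ so small that $\omega_k\le\ell_k$ and that the finitely many constants $C'$ below are at most $\ell_1$. They can then be absorbed into powers $\ell_k^C$. Define
$$\begin{aligned}D_k&=\{|x|<2r_k,\ \ r_k^2<\tau<5r_k^2\},\\G_k&=\{|x|<2\ell_kr_k,\ \ r_k^2<\tau<2\ell_k^2r_k^2\},\\G_k'&=\{|x|<3\ell_kr_k,\ \ r_k^2/2<\tau<3\ell_k^2r_k^2\}.\end{aligned}$$
We may assume that $\{d\le2r_0\}\subset Q$, that $D_k\subset G_k\subset G_k'\subset\{d<r_0\}$, and that the time intervals of the $G_k'$ are disjoint.

Fix $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. For $\tau>0$ put
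$$\psi_k=\chi\Big(\frac{|x|}{r_k}\Big)\chi\Big(\frac\tau{r_k^2}-3\Big),\qquad\varphi_k=\chi\Big(\frac{|x|}{\ell_kr_k}\Big)\chi\Big(\frac\tau{\ell_k^2r_k^2}\Big)\Big(1-\chi\Big(\frac\tau{r_k^2}\Big)\Big),$$
and extend both by zero. These smooth functions vanish outside $D_k$ and $G_k$, respectively.

**Step 1. A reference state.** Let
$$z^0=\chi(d/r_0)\,\omega(d)d^2+\big(1-\chi(d/r_0)\big)\,\omega(r_0)r_0^2,\qquad m_k(t)=\big(\omega_k^{-1}r_k^4+\omega_k^2(\tau-3r_k^2)^2\big)^{1/2},$$
and
$$\bar z=z^0+\sum_k\psi_k(m_k-z^0),\qquad\bar y=1-\bar z,\qquad\bar u=L\bar y+f'(\bar y).$$
Thus $\bar z$ vanishes only at $d=0$, and it has a narrow dip at each time $\tau=3r_k^2$. For $d\ge2r_0$, the function $\bar y$ equals the constant $y_0:=1-\omega(r_0)r_0^2$, which is our initial datum.

On $D_k$ we have $r_k\le d\le3r_k$, $m_k\le3\omega_kr_k^2$ and $|m_k'|\le\omega_k$. Hence
$$\bar z\ge C^{-1}m_k\ \text{ on }D_k,\qquad\int_{\mathbb R}m_k^{-2}\,dt=\pi\,\omega_k^{-1/2}r_k^{-2},\tag{4.4}$$
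and, for $0<d\le2r_0$,
$$C^{-1}\omega(d)^{-1/2}d^2\le\bar z\le C\omega(d)d^2,\qquad|\partial_t\bar z|+|D_x^2\bar z|\le C\omega(d).\tag{4.5}$$
Moreover, $|\partial_t^iD_x^n\bar z|\le C\omega(d)^3d^{2-2i-n}$ for $2i+n\le4$. By (2.1), in the same region,
$$\big|\bar u-2c_1|\ln d|\big|\le C\omega(d),\qquad d|\nabla\bar u|+d^2\big(|\partial_t\bar u|+|D_x^2\bar u|\big)\le C\omega(d)^C.\tag{4.6}$$

For small $r_0$ we thus have $\bar u>0$ and $\bar z\le\frac14$ throughout $Q$. The pair $(\bar y,y_0)$ lies in $\mathcal Y$ and is the state of the control $(\bar u,f'(y_0))$. Choose $K>f'(y_0)$ so large that (4.3) implies $\bar u+1\le\rho_{\max}$.

**Step 2. The stationary control.** Let $\gamma_k(t)\ge0$ be smooth and periodic, with period $r_k^2/N_k$ and mean value $1$. By rescaling a fixed bump, we arrange that $\gamma_k$ is nonzero on at most a fraction $1/N_k$ of each period, and that $\gamma_k+r_k^2|\gamma_k'|\le CN_k^3$. Put
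$$\bar p=-\nu\bar u-\alpha<0,\qquad b_k=\psi_k-\varphi_k\bar p\ge0,\qquad p^*=\bar p+\sum_kb_k\gamma_k.$$
The function $p^*$ is smooth for $d>0$ and constant for $d\ge2r_0$. Since $\ln N_k=o(\ell_k)$, the function
$$d^{\varepsilon}\Big(|p^*|+d|\nabla p^*|+d^2|\partial_tp^*|+d^2|D_x^2p^*|\Big)\quad\text{is bounded for every }\varepsilon>0.\tag{4.7}$$
Hence $\mathbf p^*=(p^*,p^*_{|\Gamma})\in\mathcal Y$.

At each point of $Q$ and of $\Sigma$, let $\mathbf u^*$ be the minimizer of
$$v\mapsto p^*v+\tfrac\nu2v^2+\alpha|v|\qquad\text{on }[-1,\infty).\tag{4.8}$$
This minimizer is a nonincreasing function of $p^*$, and it equals $\bar u$ when $p^*=\bar p$. Therefore $u^*_\Gamma=f'(y_0)$ and $-1\le u^*\le\bar u$. Furthermore, $u^*=\bar u$ outside the slabs $G_k\cap\{\gamma_k\ne0\}$, on which $\bar u-u^*\le C\ell_k$.

Let $\mathbf y^*=\mathcal S(\mathbf u^*)$ and $z^*=1-y^*$. Up to the time $\tau=3\ell_k^2r_k^2$, only slabs with index $i\ge k$ have occurred. Lemma 2.1 therefore gives
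$$z^*\ge\bar z\ \text{ in }Q,\qquad z^*-\bar z\le C\sum_{i\ge k}\frac{\ell_i^3r_i^2}{N_i}\le C\frac{\ell_k^3r_k^2}{N_k}\le\omega_k^{-1/2}r_k^2\quad\text{for }\tau\le3\ell_k^2r_k^2,\tag{4.9}$$
provided that $r_1$ is small. For $k=1$ the estimate holds at all times, so $y^*\ge\frac12$. In particular, $0\le f'''(y^*)\le C\bar z^{-2}$.

We now *define* the targets by (3.1). By (4.5), (4.7) and (4.9), $d^{2+\varepsilon}y_Q$ is bounded for every $\varepsilon>0$. Thus $y_Q\in L^q(Q)$ for all $q<5/2$. The other targets are bounded, and $\mathbf y_T\in\mathcal V$. The optimality condition for (4.8) is the pointwise form of (4.1), so $\mathbf u^*$ is stationary.

Finally, $\gamma_k-1$ has a primitive bounded by $r_k^2/N_k$, and $|b_k|+r_k^2|\partial_tb_k|\le\ell_k^C$. Integration by parts in time yields the averaging estimate
$$\Big|\iint_Qb_k(\gamma_k-1)F\Big|\le\frac{\ell_k^C}{N_k}\iint_{G_k}\big(|F|+r_k^2|\partial_tF|\big)\tag{4.10}$$
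whenever $F,\partial_tF\in L^1(G_k)$.

**Step 3. The linearized system.** For $\mathbf v\in\mathcal Y$, (4.4) and the one-dimensional Sobolev inequality in time give
$$\iint_{D_k}\frac{v^2}{\bar z^2}\le\frac C{\omega_k^{1/2}r_k^2}\sup_{r_k^2<\tau<5r_k^2}\int_{|x|<2r_k}v^2\,dx\le\frac C{\omega_k^{1/2}}\iint_{D_k}\Big(\frac{v^2}{d^4}+|\partial_tv|^2\Big).$$
Outside the sets $D_k$ we have $\bar z\ge d^2/C'$. Lemma 5.2 therefore implies
$$\sum_k\iint_{D_k}\frac{v^2}{\bar z^2}\le CA^{-1/2}\|\mathbf v\|_{\mathcal Y}^2,\qquad\iint_Q\frac{v^2}{\bar z^2}\le C'\|\mathbf v\|_{\mathcal Y}^2.\tag{4.11}$$

Given $\mathbf h\in\mathcal X$, solve (3.2) with $f''(y^*)$ replaced by $\min\{f''(y^*),n\}$. The solutions are dominated by the function $\Xi$ of Lemma 2.1. By (4.11), their zero-order terms are bounded in $\mathcal X$ by $C'\|\mathbf h\|$. Hence they are bounded in $\mathcal Y$, and a weak limit solves (3.2), with
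$$|\xi|\le\Xi,\qquad\|\boldsymbol\xi\|_{\mathcal Y}\le C'\|\mathbf h\|.\tag{4.12}$$
Uniqueness follows by testing, since $f''\ge-\vartheta$. This completes the proof of (i).

**Step 4. The second variation.** Let $\mathbf h\in\mathcal U$. Then $\xi$ is bounded. Decompose
$$p^*=\Big(1-\sum_k\varphi_k\Big)\bar p+\sum_k\psi_k+\sum_kb_k(\gamma_k-1),$$
and let $I_1,I_2,I_3$ be the integrals of these three terms against $f'''(y^*)\xi^2$. Each integrand is $O(d^{-4-\varepsilon})$ for every $\varepsilon>0$, so the integrals converge absolutely.

Clearly $I_1\le0$. By (4.11) applied to $\boldsymbol\Xi$,
$$0\le I_2\le CA^{-1/2}\|\mathbf h\|^2\le\tfrac\nu4\|\mathbf h\|^2$$
if $A$ is large.

To estimate $I_3$, note that Hölder's and Sobolev's inequalities give
$$\int_{|x|<2\ell_kr_k}\xi(t)^2\,dx\le C\ell_k^2r_k^2\|\Xi(t)\|_{L^6(\Omega)}^2\le C\ell_k^2r_k^2\|\mathbf h\|^2.\tag{4.13}$$
By (4.5), the function $F=f'''(\bar y)\xi^2$ satisfies
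$$|F|+r_k^2|\partial_tF|\le\ell_k^C\big(r_k^{-4}\xi^2+|\partial_t\xi|^2\big)\qquad\text{on }G_k.$$
Hence (4.10), (4.12) and (4.13) bound $|\iint_Qb_k(\gamma_k-1)F|$ by $\ell_k^CN_k^{-1}\|\mathbf h\|^2$.

By (4.9), $|f'''(y^*)-f'''(\bar y)|\le\ell_k^Cr_k^{-4}/N_k$ on $G_k$. The integral of $|\gamma_k-1|$ over the time interval of $G_k$ is at most $C\ell_k^2r_k^2$. In view of (4.13), replacing $\bar y$ by $y^*$ in $F$ causes an error of at most $\ell_k^CN_k^{-1}\|\mathbf h\|^2$. Since $\ell_k=2^{k-1}\ell_1$, we obtain
$$|I_3|\le\sum_k\ell_k^CN_k^{-1}\|\mathbf h\|^2\le\tfrac\nu4\|\mathbf h\|^2$$
for small $r_1$. As $p^*_\Gamma<0$, the surface term in $\mathcal B$ is nonnegative. Thus $\mathcal B(\mathbf h)\ge\frac\nu2\|\mathbf h\|^2$.

Now let $a=\frac12$. We have $\varphi_k=1$ on $D_k\cap\{\tau\ge2r_k^2\}$, and $m_k\ge\omega_kr_k^2$ on the rest of $D_k$. So $\bar z\ge C^{-1}\omega(d)d^2$ at all points with $d\le2r_0$ where the integrand of $I_1$ is nonzero. At these points also $|\bar p|\le C|\ln d|\le C\omega(d)^2$. Consequently,
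$$|I_1|\le C'\iint_Q\Xi^2d^{-4}\le C'\|\mathbf h\|^2.$$
The remaining terms of $\mathcal B$ are also at most $C'\|\mathbf h\|^2$. Hence $\mathcal B$ extends continuously to $\mathcal X$.

**Step 5. Controls of smaller cost.** Let $k$ be large, and omit the index $k$ from $r,\ell,\omega,N$. Put
$$\eta=\omega^{-1/4},\qquad Z=\{|x|<r,\ 2r^2<\tau<3r^2\},\qquad h=\eta\,\mathbf 1_{Z\cap\{\gamma_k=0\}},\qquad\mathbf h_k=(h,0).$$
Where $h\ne0$, we have $u^*=\bar u>0$ and $p^*+\nu u^*+\alpha=0$. Thus $\mathbf h_k\in C_{\mathbf u^*}$, the control $\mathbf u^*+\mathbf h_k$ is admissible, and
$$\mathcal D(\mathbf h_k)+j(\mathbf u^*+\mathbf h_k)-j(\mathbf u^*)=0.$$

Use the notation of Lemma 3.1, and put $z=1-y$. By Lemma 2.1,
$$w=0\ \text{ for }\tau\le2r^2,\qquad0\le w\le C\eta r^2,\qquad\|\mathbf w(t)\|_{\mathcal H}^2\le C\eta^2r^7.\tag{4.14}$$
Since $f'$ is convex on $[0,1)$, we have $R\ge0$. On $\Sigma$, $|p^*_\Gamma R_\Gamma|\le C'w_\Gamma^2$. Therefore (3.4) gives
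$$\widehat{\mathcal J}(\mathbf u^*+\mathbf h_k)-\widehat{\mathcal J}(\mathbf u^*)\le C\eta^2r^5-\iint_Qp^*R.\tag{4.15}$$
The remainder $R$ vanishes for $\tau\le2r^2$. For $\tau>2r^2$,
$$p^*=\psi_k+b_k(\gamma_k-1)+(1-\varphi_k)\bar p+\sum_{i<k}b_i\gamma_i.\tag{4.16}$$
We estimate the contributions of these terms in turn.

*The first term.* On $Z$ let $\zeta=v^2\exp\big(13(\tau/r^2-3)\big)$, where $v=1-|x|^2/r^2$. Then $0\le\zeta\le1$, and $\zeta$ and $\nabla\zeta$ vanish for $|x|=r$. Moreover, $\partial_t\zeta+\Delta\zeta$ is a positive multiple of $13v^2-20v+8>0$.

For $\tau=3r^2$ and $|x|<r$, (4.9) gives $w\le z^*\le2\omega^{-1/2}r^2=2\eta^2r^2$. Integration by parts yields
$$\iint_Z\zeta\,Lw\le\int_{|x|<r}w\big|_{\tau=3r^2}\,dx\le C\eta^2r^5.$$
By (4.4), (4.14) and the Cauchy–Schwarz inequality,
$$\iint_Z\zeta f''(y^*)w\le C\eta r^5\int_{2r^2<\tau<3r^2}\frac{dt}{m_k}\le C\eta\,\omega^{-1/4}r^5=C\eta^2r^5.$$
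Since $\gamma_k$ vanishes on at least half of the time interval of $Z$, we have $\iint_Z\zeta h\ge c_0\eta r^5$ with an absolute constant $c_0>0$. Now $R=h-Lw-f''(y^*)w$, and $\psi_k=1$ on $Z$. Hence
$$\iint_Q\psi_kR\ge\iint_Z\zeta R\ge(c_0\eta-C\eta^2)r^5.\tag{4.17}$$

*The second term.* By (4.6), both components of $\mathbf u^*+\mathbf h_k$ are at most $2c_1\ell+C\omega$ for $\tau\ge r^2/2$. At $\tau=r^2/2$ we have $z=z^*\ge r^2/2$. Lemma 2.1(a) and (2.1) give
$$z^*\ge z\ge r^2e^{-C\omega}\qquad\text{for }\tau\ge r^2/2.$$
On $G_k'$ we therefore have $|Lz|\le C\ell$. Also, $z\le z^*\le\ell^Cr^2$ there, by (4.5) and (4.9). The interior $L^2$ estimate for the heat operator yields
$$\|\partial_tz\|_{L^2(G_k)}\le C\big(\|Lz\|_{L^2(G_k')}+r^{-2}\|z\|_{L^2(G_k')}\big)\le\ell^Cr^{5/2},$$
and the same bound holds for $z^*$.

On $G_k$ we have $0\le R\le C\ell$ and
$$|\partial_tR|=\big|(f''(y)-f''(y^*))\partial_ty-f'''(y^*)w\,\partial_ty^*\big|\le e^{C\omega}r^{-2}\big(|\partial_tz|+|\partial_tz^*|\big).$$
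Thus (4.10) gives
$$\Big|\iint_Qb_k(\gamma_k-1)R\Big|\le\ell^Ce^{C\omega}N^{-1}r^5\le\eta^2r^5$$
for large $k$, because $\omega\le A\ell^{1/2}$ while $\ln N=\ell^{3/4}$.

*The last two terms.* They vanish unless $d\ge\ell r$. In that region (4.5) gives $\bar z\ge d^2/(C'\ell^{1/4})$, which exceeds $2w$ for large $k$. By Taylor's formula, $R\le C'\ell^{1/2}w^2d^{-4}$ there. Using $|\bar p|\le C\ell$ and (4.14), we find
$$\iint_Q(1-\varphi_k)|\bar p|R\le C'\ell^{3/2}\eta^2r^7\int_0^\infty\frac{d\tau}{\max\{\tau,\ell^2r^2\}^2}\le C'\ell^{-1/2}\eta^2r^5.$$
On $G_i$ we have $d\ge r_i$ and $b_i\le C\ell_i$, and the time integral of $\gamma_i$ is at most $C\ell_i^2r_i^2$. Since $r_{k-1}^2=r$,
$$\sum_{i<k}\iint_Qb_i\gamma_iR\le C'\ell^4\eta^2r^7\sum_{i<k}r_i^{-2}\le C'\ell^4\eta^2r^6.$$
Both bounds are below $\eta^2r^5$ for large $k$.

Combining these estimates with (4.15)–(4.17), we arrive at
$$\widehat{\mathcal J}(\mathbf u^*+\mathbf h_k)-\widehat{\mathcal J}(\mathbf u^*)\le(-c_0\eta+C\eta^2)r^5.$$
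Here $\eta\le A^{-1/4}$, and $C$ does not depend on $A$. The right-hand side is therefore negative if $A$ was chosen large. Discarding finitely many indices proves (iii). If $a=\frac12$, then $\eta=\omega_k^{-1/4}\to0$, which completes (iv).

**Step 6. The expansion along lines.** All parameters are now fixed, and constants may depend on them and on a given $\mathbf h\in\mathcal U$. It suffices to consider $s>0$. Let $\mathbf y_s,\mathbf w_s,R_s$ be the quantities of Lemma 3.1 for the increment $s\mathbf h$. Then $|w_s|\le Ms$ for some $M$.

Put $E_s=\{\bar z<2Ms\}$ and $P=1+|p^*|$. By (4.5) and (4.7), we have $\bar z^{-1}\in L^{9/4}(Q)$, $P\bar z^{-2}\in L^1(Q)$, and $P\in L^q(Q)$ for all finite $q$. In particular, $|E_s|\le Cs^{9/4}$.

Outside $E_s$, Taylor's formula gives $|R_s|\le Cs^2\bar z^{-2}$. On $E_s$,
$$|R_s|\le|f'(y_s)|+|f'(y^*)|+Cs^2\bar z^{-2}.$$
By Lemma 2.1(c), $P(|f'(y_s)|+|f'(y^*)|)$ is bounded in $L^{10}(Q)$. Hence
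$$\iint_{E_s}P|R_s|\le C|E_s|^{9/10}+Cs^2\iint_{E_s}P\bar z^{-2}=o(s^2).$$
It follows that $\|R_s\|_{L^1(Q)}=O(s^2)$. The surface remainder is uniformly $O(s^2)$.

Test the equation for $\mathbf w_s-s\boldsymbol\xi$ with this function, which is uniformly $O(s)$. This gives $\|\mathbf w_s-s\boldsymbol\xi\|_{\mathcal E}^2=O(s^3)$. Thus $\mathbf w_s/s\to\boldsymbol\xi$ in $\mathcal E$, and $R_s/s^2\to\frac12f'''(y^*)\xi^2$ in measure; the same holds on $\Sigma$. Dominated convergence outside $E_s$ now turns (3.4) into the expansion in (ii). ∎

**Remark 4.4.** Take $a=\frac12$ and the smallest $\rho_{\max}$ allowed by (4.3). Then $\exp(\rho_{\max}/c_1)$ and $y_Q$ both belong to $L^q(Q)$ for every $q<5/2$. Hence neither exponent in Theorem 4.2 can be lowered. This remains so if (4.2) is strengthened to coercivity on $\mathcal X$ and the conclusion is weakened to local optimality in $\mathcal U$.

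The case $a=0$ gives finer information. Let $\rho_{\min}=-1$ and
$$\rho_{\max}=\max\{1,\ 2c_1|\ln d|+H\},\qquad H\in\mathbb R.$$
Then $\Lambda(\rho_{\max})$ is a fixed multiple of $\exp(5H/(2c_1))$. For sufficiently negative $H$, Theorem 4.2 applies to all initial data and targets satisfying (A2) and (A3). For sufficiently large $H$, Theorem 4.3 provides a stationary control with $\mathcal B(\mathbf h)\ge\frac\nu2\|\mathbf h\|^2$ on $\mathcal U$ that is not locally optimal in $\mathcal X$.

We do not determine the optimal value of $\kappa$. Also, the construction uses an active lower threshold, so it says nothing about the problem without any constraint.

## 5. Appendix

**Lemma 5.1.** *For $\mathbf v\in\mathcal Y$ and $s\in\mathbb R$, put*
$$S=\{v>s\}\subset Q,\qquad S_\Gamma=\{v_\Gamma>s\}\subset\Sigma,\qquad\mu(s)=|S|^{3/10}+|S_\Gamma|^{1/4}.$$
*Suppose that $v(0)\le s$, that $Lv\le g$ on $S$, and that $L_\Gamma\mathbf v\le g_\Gamma$ on $S_\Gamma$. Then, for $s'>s$ and with $C$ depending only on $\Omega$ and $T$,*
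$$(s'-s)\mu(s')\le C\big(\|g\|_{L^{5/2}(S)}+\|g_\Gamma\|_{L^2(S_\Gamma)}\big)\mu(s),\tag{5.1}$$
$$(s'-s)\mu(s')\le C\big(\|g\|_{L^{10}(S)}+\|g_\Gamma\|_{L^4(S_\Gamma)}\big)\mu(s)^2.\tag{5.2}$$

*Proof.* Put $\mathbf w=(\mathbf v-s)_+$ and $W=\|w\|_{L^{10/3}(Q)}+\|w_\Gamma\|_{L^4(\Sigma)}$. Testing with $\mathbf w$ and using (1.3) gives
$$W^2\le C\|\mathbf w\|_{\mathcal E}^2\le CW\big(\|g\|_{L^{10/7}(S)}+\|g_\Gamma\|_{L^{4/3}(S_\Gamma)}\big).$$
Since $(s'-s)\mu(s')\le W$, both claims follow from Hölder's inequality. ∎

**Lemma 5.2.** *With $d$ as in Section 4.3, every $\mathbf v\in\mathcal Y$ satisfies $\iint_Qv^2d^{-4}\le C\|\mathbf v\|_{\mathcal Y}^2$.*

*Proof.* Put $v^0=v(T/2)\in H^1(\Omega)$. Hardy's inequalities in space and in time give
$$\iint_Q\frac{|v^0|^2}{|x|^4+\tau^2}\le\pi\int_\Omega\frac{|v^0|^2}{|x|^2}\le C\|v^0\|_{H^1(\Omega)}^2,\qquad\iint_Q\frac{|v-v^0|^2}{\tau^2}\le4\iint_Q|\partial_tv|^2.$$
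The claim follows from these two bounds and (1.3). ∎
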